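# Dropout at large learning rates: specialization and an optimal 1/K error law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mori and Mignacco derived ordinary differential equations for high-dimensional online learning with dropout in erf soft committee machines. At small learning rate, they found that strong dropout prevents specialization. We determine how small the error of these equations can be at arbitrary learning rates, for $K$ student nodes, $M$ orthonormal teacher nodes and the standard test-time rescaling.

If the dropout probability stays bounded away from zero, the error, averaged over time with the learning rate as weight, is at least of order $1/K$ for every schedule. This order is attained with constant rates and about $M$ active nodes per step. For block-symmetric initial conditions and large $K$ at fixed $M$, we find the critical learning rate $\eta_c=2/(\sigma^2+M+\frac2\pi\arcsin\frac13)$, where $\sigma^2$ is the label-noise variance. Below $\eta_c$, the long-time error (its limit superior) is of order one. Above $\eta_c$, from a large initial norm and an arbitrarily small specializing seed, the nodes saturate and the error converges to $(\frac13-\frac1{\sqrt3\pi})M^2/K+O(K^{-2})$, independently of $\sigma$. For $K=M$, we prove specialization at every dropout probability, for seeded block-symmetric initial conditions and large enough learning rate.

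## 1 Introduction

Dropout [2] trains a network while switching off random subsets of its nodes. It has two effects: it adds a penalty to the mean loss, and it adds noise to the gradient [3]. Mori and Mignacco [1] included both in the classical description of online learning in two-layer networks [4,5].

Their analytic results at intermediate and long times are expansions around learning rate $\eta=0$. For wide students they found a plateau of height close to $(\pi-3)M/(6\pi)$. For $K=M$ they showed that the unspecialized plateau is linearly stable when the activation probability $r$ is below a critical value. They later computed optimal dropout schedules numerically [6]. These works leave open whether strong dropout blocks specialization at finite $\eta$, and how much any schedule can achieve.

Several related effects are known. Without dropout, weight norms diverge at very large learning rates [4,5]. Growing norms reduce the effective step size in scale-invariant models [7], and the dropout penalty of logistic regression weakens for confident predictions [8,9]. In a wide-network limit at fixed input dimension, the dropout penalty survives only if the number of active nodes stays bounded [10]. Errors of order $1/K$ were found without dropout, at finite weights and with a prefactor set by the label noise, by perturbation theory and numerically [11,12].

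In this paper we prove a lower bound for all schedules and construct trajectories that match it. The construction keeps the number of active nodes bounded, so the penalty is present. However, gradient noise drives the norms to infinity, where the penalty becomes constant. The noise of the dropout masks alone is sufficient. The same mechanism shows that the absence of specialization found in [1] does not extend to large learning rates.

Section 2 defines the model and states the results. Section 3 contains the proofs, and Section 4 discusses their scope. Two technical arguments are placed in the appendices.

## 2 Model and summary of the main results

### 2.1 Model definition

We use the model of [1], with Gaussian inputs, activation $g(z)=\operatorname{erf}(z/\sqrt2)$, orthonormal teacher vectors and readout weights fixed to one. The student fields $\lambda_i$ and teacher fields $\lambda_n^*$ are centered Gaussians with
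$$\langle\lambda_i\lambda_k\rangle=Q_{ik},\qquad\langle\lambda_i\lambda^*_n\rangle=R_{in},\qquad\langle\lambda^*_n\lambda^*_m\rangle=\delta_{nm}.$$
Write $g_i=g(\lambda_i)$, $g_i'=g'(\lambda_i)$ and $\phi^*=\sum_ng(\lambda_n^*)$. With independent masks $\xi_i\sim\text{Bernoulli}(r)$ and noise $\zeta\sim\mathcal N(0,1)$, the training residual is $\Delta=\sum_i\xi_ig_i-\phi^*-\sigma\zeta$. In training time $\alpha$, the equations of [1] are
$$\dot R_{in}=-\eta\langle\xi_ig_i'\Delta\lambda_n^*\rangle,\qquad
\dot Q_{ik}=-\eta\langle(\xi_ig_i'\lambda_k+\xi_kg_k'\lambda_i)\Delta\rangle+\eta^2\Sigma_{ik},\tag{1}$$
where $\Sigma_{ik}=\langle\xi_i\xi_kg_i'g_k'\Delta^2\rangle$. All our results concern Eq. (1). As in [1], the test output is rescaled by the current value of $r$:
$$\epsilon_g=\tfrac12\langle D^2\rangle,\qquad D=r\sum_ig_i-\phi^*.$$

**Time averages.** For a schedule $\eta(\alpha)$, consider $\int_0^\alpha\eta\,\epsilon_g\big/\int_0^\alpha\eta$. The symbol $\bar\epsilon$ denotes either of the following:

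- this average at any time, if $R_{in}(0)=0$, which covers zero and i.i.d. initialization;
- its limit inferior, for any initial condition, if $\int_0^\infty\eta=\infty$.

**Block states.** Let $K=LM$, and split the student into $M$ groups of $L$ nodes. In a *block state*, $R_{in}=R$ if $i$ belongs to group $n$, and $R_{in}=S$ otherwise. Moreover $Q_{ii}=Q$, and $Q_{ik}$ takes one value within groups and another between groups. By permutation symmetry, Eq. (1) preserves this form. For $L=1$ it is the specialization ansatz of [1].

Set $v_0=\frac2\pi\arcsin\frac13$, $\kappa=r(K-1)$, and
$$\eta_*=\frac{2}{\sigma^2+v_0+(1-r)\kappa},\qquad
\eta_1=\frac{2(1+\kappa+\sqrt M)}{\sigma^2+V_0},\qquad V_0=\frac{(1-r)\kappa}{6\pi(1+\kappa)^2}.$$
Our constructions use constant $\eta$, $r$ and $\sigma\ge0$, under one of two hypotheses.

- **(A)** $\eta>\eta_1$, and the initial state is any block state with $R>S$ and $R+(M-1)S\ge0$.
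- **(B)** $\eta>\eta_*$, and initially $0<R\le1$, $S=0$ and $Q_{ik}=Q_0\delta_{ik}+\sum_nR_{in}R_{kn}$. Here $Q_0$ is large enough, depending on $K,M,r,\eta,\sigma$.

The seed $R-S$ may be arbitrarily small. For $M=1$ there is no $S$, and $R=0$ is allowed in both cases. Thus (A) then includes zero and i.i.d. initialization.

### 2.2 Summary of the main results

Let $c_*=\frac13-\frac1{\sqrt3\pi}=0.1495\ldots$

**Theorem 1 (Lower bound for all schedules).** *Let $s>0$, and let $\eta(\alpha)\ge0$ and $0<r(\alpha)\le1-s$ be piecewise continuous. Let $\sigma$ be arbitrary. No symmetry is assumed.*

*(a) For all $K$ and $M$,*
$$\bar\epsilon\ge\min\Big\{\frac{M}{400(K+M+14)},\ \frac{s^2}{100}\Big\}.$$

*(b) If $Q_{ii}\le Q_{\max}$ for all nodes and times, then $\bar\epsilon\ge s^2/[300(1+2Q_{\max})]$.*

*(c) If $r(\alpha)\le M/K$, then $\bar\epsilon\ge(c_M-o(1))M^2/K$ as $K\to\infty$ at fixed $M$. Here $c_1=c_*$, and $c_M=c_*-\frac{\pi-3}{6\pi}=0.1420\ldots$ for $M\ge2$.*

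**Theorem 2 (Specialization at every dropout rate).** *Let $K=M\ge2$ and $0<r<1$, and assume (A) or (B). Then $Q\asymp\alpha^{2/3}$ as $\alpha\to\infty$, and*
$$\liminf_{\alpha\to\infty}\frac{R-S}{\sqrt Q}>0,\qquad\liminf_{\alpha\to\infty}\frac{R}{\sqrt Q}\ge1-\frac1{r^2M}.$$
*The error converges. As $M\to\infty$ at fixed $r$,*
$$\frac1M\lim_{\alpha\to\infty}\epsilon_g\to\frac{\pi-3}{6\pi}+\frac r{2\pi}\big[(\pi-2)r-(\pi-2\sqrt2)\big].\tag{2}$$

This value lies below the plateau of [1] exactly when $r<(\pi-2\sqrt2)/(\pi-2)\approx0.274$.

**Theorem 3 (The order $1/K$ is attained).** *Fix $M\ge1$. Let $K=LM$ and $r=1/(L+1)$, with $L\ge L_0(M)$, and assume (A) or (B). Then $Q\asymp\alpha^{2/3}$, and the cosines $R/\sqrt Q$ and $S/\sqrt Q$ converge to $2^{-1/2}+O(1/K)$ and $O(1/K)$. Moreover*
$$\lim_{\alpha\to\infty}\epsilon_g=c_*\frac{M^2}K+O(K^{-2}).\tag{3}$$
*These limits depend only on $K$ and $M$.*

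At fixed $M$, the order in Theorem 1(a) is therefore optimal, and by Theorem 1(b) it cannot be reached with weights bounded uniformly in $K$. Among schedules with $r\le M/K$, the constant in (3) is optimal for $M=1$ and within 6% of optimal for every $M$.

**Theorem 4 (Critical learning rate).** *Fix $M$, $\sigma$ and $\eta>0$. Let $K=LM$, $r=1/(L+1)$ and*
$$\eta_c=\frac2{\sigma^2+M+v_0}.$$
*If $\eta>\eta_c$, then (3) holds for all large $L$ from the initial states in (B). If $\eta<\eta_c$, there is $\epsilon_1>0$ such that $\limsup_{\alpha\to\infty}\epsilon_g\ge\epsilon_1$ for all large $L$ and every initial block state.*

Since $\eta_c$ decreases with $\sigma$, adding label noise at fixed learning rate can lower the final error from order one to order $1/K$.

## 3 Results

Represent the teacher by orthonormal vectors $e_n\in\mathbb R^{K+M}$, and the student by vectors $w_i$ with the prescribed overlaps. Define
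$$u_i=\frac{w_i}{\sqrt{1+Q_{ii}}}=(m_i,p_i),\qquad u_n^*=\frac{e_n}{\sqrt2},\qquad q_i=|u_i|^2,\qquad\theta_i=\sqrt{\frac{1-q_i}{1+q_i}}=\frac1{\sqrt{1+2Q_{ii}}}.$$
Here $m_i$ is the component in the teacher space, and $p_i$ is orthogonal to it. The outputs of two nodes with vectors $u,u'$ have covariance $\frac2\pi\arcsin(u\cdot u')$ [5]. Expanding $\arcsin z=\sum_{k\text{ odd}}a_kz^k$ gives
$$\pi\epsilon_g=\sum_{k\text{ odd}}a_k\|T_k\|^2,\qquad T_k=r\sum_iu_i^{\otimes k}-\sum_n(u_n^*)^{\otimes k}.\tag{4}$$
All $a_k$ are positive, with $a_1=1$, $a_3=\frac16$ and $a_5=\frac3{40}$. We write $h(z)=(1-z^2)^{-1/2}$.

### 3.1 Lower bound for arbitrary schedules

The quantity $\Omega=r\sum_i|m_i|^2\theta_i$ measures the signal carried by unsaturated nodes. We show that at very small error the dynamics force $\Omega$ to be small, whereas Eq. (4) forces it to be large.

Write $\lambda_i=\sum_nR_{in}\lambda_n^*+\lambda_i^\perp$, and let $\partial_n$ be the derivative in $\lambda_n^*$ at fixed $\lambda^\perp$. Given the fields and $\xi_i=1$, the mean of $\Delta$ is $D+(1-r)g_i$. Also $R_{in}\langle g_ig_i'\lambda_n^*\rangle=\frac2\pi m_{in}^2\theta_i$. Hence
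$$\frac{d}{d\alpha}\,\frac12\sum_{i,n}R_{in}^2=-\eta\Big[\sum_n\big\langle D\lambda_n^*\big(\partial_nD+g'(\lambda_n^*)\big)\big\rangle+\frac2\pi(1-r)\Omega\Big].$$
Integration by parts gives $\langle D\lambda_n^*\partial_nD\rangle=\frac12\langle(\lambda_n^{*2}-1)D^2\rangle\ge-\epsilon_g$. The second moment of $\sum_n\lambda_n^*g'(\lambda_n^*)$ is $\frac2\pi3^{-3/2}M\le M/8$, so its correlation with $D$ is at least $-\frac12\sqrt{M\epsilon_g}$.

We integrate in time and use $\sum R_{in}^2\ge0$ and Jensen's inequality. With $\Omega$ averaged in the same way as $\epsilon_g$, this gives
$$\bar\Omega\le\frac\pi{2s}\Big(M\bar\epsilon+\frac12\sqrt{M\bar\epsilon}\Big).\tag{5}$$
For the second meaning of $\bar\epsilon$, we take limits along times that realize the limit inferior. The initial term then vanishes.

Next, let $S_3$ and $S_5$ be the symmetric tensors of the polynomials $\sum_n(u\cdot e_n)^3$ and $|u|^2\sum_n(u\cdot e_n)^3$. Their squared norms are $M$ and $M(K+M+9)/10$, and
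$$T_3\cdot S_3-T_5\cdot S_5=r\sum_{i,n}m_{in}^3(1-q_i)-2^{-5/2}M.$$
By (4) and Cauchy–Schwarz, the square of the left side is at most $\frac43\pi M(K+M+14)\epsilon_g$. On the right side,
$$|m_{in}|(1-q_i)\le\theta_i\sqrt{q_i(1-q_i^2)}\le\theta_i/\sqrt2.$$
Averaging in time, we obtain
$$\bar\Omega\ge\frac M4-\sqrt{\tfrac{8\pi}3M(K+M+14)\,\bar\epsilon}.\tag{6}$$
If Theorem 1(a) failed, (6) would give $\bar\Omega>0.105M$, while (5) would give $\bar\Omega<0.095M$. This proves (a).

For (b), put $\theta_0=(1+2Q_{\max})^{-1/2}$. Using $S_3$ alone,
$$\Omega\ge\theta_0\,r\sum_{i,n}m_{in}^3\ge\theta_0\big(2^{-3/2}M-\sqrt{6\pi M\epsilon_g}\big).$$
If (b) failed, this would give $\bar\Omega>0.1\,\theta_0M$, while (5) would give $\bar\Omega<0.06\,\theta_0M$. Part (c) is proved in Appendix A. ∎

### 3.2 Reduced dynamics

From now on we consider block states with constant rates, in two cases:

- **Case I:** $L=1$, $M\ge2$ and $0<r<1$.
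- **Case II:** $L\ge3$ and $r=1/(L+1)$.

In both cases $rL<1$. Constants $C$ may depend on $K,M,r,\eta,\sigma$, but not on the state.

Put $Z=1+Q$, and drop the index on $q$ and $\theta$. The overlap $y_{in}=u_i\cdot u_n^*$ equals $a$ if $i$ is in group $n$, and $b$ otherwise. For $i\ne k$, the overlap $\rho_{ik}=u_i\cdot u_k$ equals $c$ within a group and $c'$ between groups. Define a matrix $H$ by
$$H_{ik}=rh(\rho_{ik})\quad(i\ne k),\qquad H_{ii}=\ell:=\sum_ny_{in}h(y_{in})-r\sum_{k\ne i}\rho_{ik}h(\rho_{ik}).$$
We use the time $t$ defined by $dt=\frac{2\eta r}{\pi Z}d\alpha$, and set $\beta=d\log Z/dt$ and $\omega=\theta+\beta/2$. Let $P_{ik}=p_i\cdot p_k$.

For two nodes with vectors $u,\tilde u$ and field variances $Z-1,\tilde Z-1$, the standard Gaussian integrals are
$$\langle g'\tilde g'\rangle=\frac{2h(u\cdot\tilde u)}{\pi\sqrt{Z\tilde Z}},\qquad\langle g''\tilde g\rangle=-\frac{2(u\cdot\tilde u)h(u\cdot\tilde u)}{\pi Z}.$$
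Integrating by parts in (1), with $h(y)$ taken entrywise, gives
$$\frac{dm}{dt}=\frac{h(y)}{\sqrt2}-(H+\omega)m,\qquad\frac{dP}{dt}=-2(H+\omega)P+\frac{\pi\eta}{2r}\Sigma,\tag{7}$$
$$\beta=\theta\Big(\eta V-2q+\frac{2\ell}{h(q)}\Big),\qquad\frac{dZ}{d\alpha}=\frac{2\eta r}\pi\beta.\tag{8}$$
Here $V$ is defined by $\Sigma_{ii}=\frac2\pi r\theta V$. If $\langle\cdot\rangle_i$ denotes the Gaussian average reweighted by $g_i'^2\propto e^{-\lambda_i^2}$, then
$$V=\sigma^2+\big\langle(D+(1-r)g_i)^2\big\rangle_i+r(1-r)\sum_{k\ne i}\langle g_k^2\rangle_i.\tag{9}$$

We have $V\le C$ and $|\ell|\le\sqrt M+\kappa h(q)$. Hence $\beta$, $\omega$ and $\Sigma$ are $O(\theta)$. In particular $Z$ grows at most linearly in $\alpha$, so $t\to\infty$.

The matrices $H,P,\Sigma$ have three common eigenspaces. These are the constant vectors ($j=0$), the vectors constant on groups with zero sum ($j=1$), and the vectors with zero sum on each group ($j=2$). The space $j=1$ is absent if $M=1$, and $j=2$ is absent if $L=1$. The eigenvalues of $H$ are
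$$H_2=\ell-rh(c),\qquad H_1=\ell+r(L-1)h(c)-rLh(c'),\qquad H_0=H_1+rKh(c').$$
Set
$$\mu_0=\sqrt2\,(a+(M-1)b),\quad\mu_1=\sqrt2\,(a-b),\quad F_0=\frac{h(a)+(M-1)h(b)}{\sqrt2},\quad F_1=\frac{h(a)-h(b)}{\sqrt2}.$$
Then (7) becomes
$$\frac{d\mu_j}{dt}=F_j-(H_j+\omega)\mu_j,\qquad\frac{dP_j}{dt}=-2(H_j+\omega)P_j+N_j,\qquad0\le N_j\le C\theta.\tag{10}$$
The Gram matrix of the $u_i$ has eigenvalues $L\mu_0^2+P_0$, $L\mu_1^2+P_1$ and $P_2$. The conditions $\mu_0\ge0$ and $\mu_1>0$ are preserved, because $F_0>0$ and $F_1=O(|\mu_1|)$. They imply $a\ge|b|$, so $F_1\ge0$.

### 3.3 Divergence of the norms

We first estimate the noise acting on one node.

**Lemma 1.** *Every block state has $V\ge\sigma^2+V_0$. For each $\delta>0$, uniformly over block states with $|\rho_{ik}|\le1-\delta$ for $i\ne k$, we have $V\ge2/\eta_*-o(1)$ as $Z\to\infty$.*

*Proof.* The reweighted fields are Gaussian, with a rank-one change of covariance. With $\gamma=2/(1+q)$, any two nodes satisfy
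$$\langle g\tilde g\rangle_i=\frac2\pi\arcsin\frac{u\cdot\tilde u-\gamma(u\cdot u_i)(\tilde u\cdot u_i)}{\sqrt{[1-\gamma(u\cdot u_i)^2][1-\gamma(\tilde u\cdot u_i)^2]}}.\tag{11}$$
In particular $\langle g_k^2\rangle_i\ge\langle g_i^2\rangle_i=\frac2\pi\arcsin\frac q{1+2q}$. In the stated limit, $\langle g_i^2\rangle_i\to v_0$ and $\langle g_k^2\rangle_i\to1$ for $k\ne i$. The correlation of $g_i$ with every other student or teacher node tends to zero. Equation (9) now gives the second claim.

For the first claim, let $W=r\sum_{k\ne i}\langle g_k^2\rangle_i\ge\kappa\langle g_i^2\rangle_i$. If $Q\ge1$, then $W\ge\kappa/(2\pi)$, which suffices.

If $Q\le1$, the reweighted teacher covariance lies between $I/3$ and $I$. Projecting $\phi^*$ on linear functions gives $\|\phi^*\|_i^2\ge1/(3\pi)$, where $\|\cdot\|_i$ is the reweighted $L^2$ norm. On the other hand,
$$\|\phi^*\|_i\le\|D+(1-r)g_i\|_i+(\kappa^{-1/2}+\kappa^{1/2})\sqrt W.$$
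By Cauchy–Schwarz and (9), the square of the right side is at most $2(V-\sigma^2)(1+\kappa)^2/[(1-r)\kappa]$. ∎

The matrix $H$ is singular when saturated nodes become parallel or antiparallel. The next lemma excludes this.

**Lemma 2.** *Under (A) or (B), $Z\asymp\alpha^{2/3}$. There is $\delta>0$ such that, at all large times, $\mu_0\ge\delta$ and $|\rho_{ik}|\le1-\delta$ for $i\ne k$.*

*Proof. Antiparallel nodes.* Every $u_i$ has component $\mu_0/\sqrt M$ along $\sum_ne_n/\sqrt M$. Hence $\rho_{ik}\ge2\mu_0^2/M-1$. Also
$$H_0=\sum_ny_{in}h(y_{in})+r\sum_{k\ne i}\sqrt{\frac{1-\rho_{ik}}{1+\rho_{ik}}}.$$
Positivity of the Gram matrix gives $c\ge-1/(L-1)$ and $c'\ge-1/(M-1)$. Thus $H_0\le C$ if $M\ne2$, and $H_0\le C+\sqrt2\,rL/\mu_0$ if $M=2$. Since $F_0\ge M/\sqrt2$, in all cases
$$\frac{d\mu_0}{dt}\ge\frac{1-rL}{\sqrt2}-C\mu_0.$$
Fix $t_0>0$. For $t\ge t_0$, both $\mu_0$ and $1+\rho_{ik}$ therefore have positive lower bounds independent of the initial state. Consequently $\ell\le C$ at those times.

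*Parallel nodes.* Let $d=q-c'=\mu_1^2+P_1$ in Case I. Let $d=q-c=P_2$ in Case II, where we also have $q-c'\ge(1-1/L)d$.

We have $d>0$ for $t>0$. In Case I this follows from $\mu_1>0$. In Case II, $N_2$ is proportional to $\langle(\xi_ig_i'-\xi_kg_k')^2\Delta^2\rangle$ for two nodes of one group. If this vanished, then $\Delta\equiv0$ for all masks with $\xi_i=1$ and $\xi_k=0$. Switching a third mask would give $Q=0$, and then $\phi^*\equiv0$, which is false.

For $t\ge t_0$, Eq. (10) gives
$$\frac{d}{dt}\log d\ge2\,[rh(q-d)-C].$$
Choose $\delta_1\le\frac14$ with $rh(1-2\delta_1)\ge C+1$. Whenever $1-q\le\delta_1$ and $d\le\delta_1$, the quantity $\log d$ then increases at rate at least $2$.

*Hypothesis (A).* Lemma 1 and (8) give $\beta/\theta\ge\eta(\sigma^2+V_0)-2(1+\kappa+\sqrt M)>0$. Thus $dZ/d\alpha\asymp Z^{-1/2}$. It follows that $q\to1$, and that eventually $d\ge\delta_1$.

*Hypothesis (B).* Initially $|\rho_{ik}|\le1/Q_0$. While $|\rho_{ik}|\le\frac12$, the right sides of (7) and $\beta$ are bounded. So there is $t_0>0$, independent of $Q_0\ge4$, at which $|\rho_{ik}|\le\frac12$ and $Z\ge Q_0/2$.

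Take $Q_0$ large. After $t_0$, and for as long as $Z\ge Q_0/4$, we have $d\ge\delta_1$. The overlaps then stay away from $\pm1$, and $\ell$ is bounded. By Lemma 1, $\beta/\theta\ge\eta/\eta_*-1>0$ on this interval. So $Z$ increases, the interval never ends, and again $dZ/d\alpha\asymp Z^{-1/2}$. ∎

### 3.4 Onset of specialization

By a *limit point* we mean an accumulation point of $(\mu_j,P_j)$ as $t\to\infty$. Every limit point has $q=1$.

**Lemma 3.** *Under (A) or (B), $\epsilon_g$ converges, and every limit point satisfies*
$$H_j\mu_j=F_j\quad(j=0,1),\qquad H_jP_j=0\quad(j=0,1,2).\tag{12}$$

*Proof.* Define
$$\pi E=\frac{\pi r^2K}2+r^2\sum_{i\ne k}\arcsin\rho_{ik}-2r\sum_{i,n}\arcsin y_{in}+\frac{\pi M}6.$$
At $q=1$ this is the error of a network of sign units, and $\epsilon_g-E\to0$. Put $G_i=-\frac\pi{2r}\nabla_{u_i}E$, so that $\ell=u_i\cdot G_i$.

Up to terms $O(\theta)$, Eq. (7) describes the overlaps of the flow $du_i/dt=G_i-\ell u_i$. By Lemma 2 the derivatives of $E$ are bounded at large times. Since $1-q=O(\theta)$,
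$$\frac{dE}{dt}=-\frac{2r}\pi\Gamma+O(\theta),\qquad\Gamma=\sum_i|G_i-\ell u_i|^2.\tag{13}$$
Note that the dropout penalty does not appear at leading order.

We conclude by an argument familiar from stochastic approximation [13]. On block states with $q=1$ and $|\rho_{ik}|<1$, the function $E$ is smooth in the coordinates $(\mu_j,\pm\sqrt{P_j})$. These range over an open subset of an ellipsoid, and the $u_i$ can be chosen linear in them. States with $\Gamma=0$ are therefore critical points. By Sard's theorem, their values of $E$ form a null set.

If $E(t)$ did not converge, it would cross some level outside this set upward at arbitrarily late times. By (13), $\Gamma\to0$ along these crossings, so the level would belong to the set. Hence $E$ converges, and $\int_t^{t+1}\Gamma\to0$. As $\Gamma$ is Lipschitz in $t$, we get $\Gamma\to0$. Finally, $\Gamma=0$ is equivalent to (12). ∎

**Lemma 4.** *Assume (A) or (B), and in Case II let $L\ge L_0(M)$. Every limit point has $P_0=0$. If $M\ge2$, it also has $\mu_1>0$, $H_1>0$ and $P_1=0$.*

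*Proof.* Since $F_0>0$, Eq. (12) gives $H_0>0$ and $P_0=0$. Let $M\ge2$. From $h(a)-h(b)\ge(a^2-b^2)/2$ and $a+b\ge\sqrt2\mu_0/M$, we obtain
$$\frac d{dt}\log\mu_1\ge\frac{\mu_0}{2\sqrt2M}-H_1-O(\theta).$$
Suppose that $\liminf\mu_1=0$. Then there are times tending to infinity along which $\mu_1\to0$ and $d\mu_1/dt\le0$. They yield a limit point with
$$\mu_1=0,\qquad H_1\ge\frac{\mu_0}{2\sqrt2M}>0,\qquad P_1=0.\tag{14}$$
In Case I this means $c'=1$, contrary to Lemma 2.

In Case II, $P_2>0$ forces $H_2=0$ at every limit point, so
$$H_0=rL\,[h(c)+(M-1)h(c')],\qquad H_1=rL\,[h(c)-h(c')].\tag{15}$$
By (14), $|c|>|c'|$ and $c'=c+P_2/L>c$. Hence $c<0$ and $|c'|<|c|\le1/(L-1)$. It follows that $H_1=O(L^{-2})$, while $\mu_0=F_0/H_0>\frac12$. This contradicts (14) for $L\ge L_0(M)$.

Thus every limit point has $\mu_1>0$. Then $F_1>0$, and (12) gives the remaining claims. ∎

*Proof of Theorem 2.* Lemmas 2–4 give the growth of $Q$, the convergence of the error and the first inequality. At a limit point, $H_0=H_1+rMh(c')>rM$ and $F_0\le M$, so $\mu_0\le1/r$. Also $\mu_0^2+(M-1)\mu_1^2=M$. If $r^2M\ge1$, the limiting cosine is
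$$\frac{\mu_0+(M-1)\mu_1}M\ge\sqrt{\Big(1-\frac1M\Big)\Big(1-\frac1{r^2M}\Big)}\ge1-\frac1{r^2M}.$$
Otherwise the bound holds because the cosine is positive.

Now let $M\to\infty$. Then $\mu_1\to1$ and $a\to1/\sqrt2$, while $b=(\mu_0-\mu_1)/(\sqrt2M)$ and $c'=(\mu_0^2-\mu_1^2)/M$. Since $H_1=F_1/\mu_1$ is bounded, $\mu_0=F_0/H_0\to1/(\sqrt2r)$. Substitution in $E$ gives (2). ∎

### 3.5 Long-time behavior of wide students

The identity $g(\lambda)=\langle\operatorname{sign}(\lambda+z)\rangle_z$, with $z$ standard Gaussian, suggests the limit. Each teacher node should be reproduced by many sign units at $45^\circ$ from it.

*Proof of Theorem 3.* At a limit point put $X=\sqrt2\mu_0$ and $Y=\sqrt2\mu_1$. For $M=1$, omit $Y$, $b$ and $c'$. Since $P_0=P_1=0$,
$$a=\frac{X+(M-1)Y}{2M},\quad b=\frac{X-Y}{2M},\quad c+\frac{1-c}L=\frac{X^2+(M-1)Y^2}{2M},\quad c'=\frac{X^2-Y^2}{2M}.$$
By (12) and (15),
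$$rLX\,[h(c)+(M-1)h(c')]=h(a)+(M-1)h(b),\tag{16}$$
$$rLY\,[h(c)-h(c')]=h(a)-h(b).\tag{17}$$
Appendix B shows that all states solving these equations with $X,Y>0$ approach $(X,Y)=(1,1)$ as $L\to\infty$.

With $\varepsilon=1/L$, limit points are critical points in $(X,Y)$ of
$$\frac{\pi E_\varepsilon}M=\frac{\frac{\pi}2\varepsilon+(1-\varepsilon)\arcsin c+(M-1)\arcsin c'}{(1+\varepsilon)^2}-\frac{2[\arcsin a+(M-1)\arcsin b]}{1+\varepsilon}+\frac\pi6.$$
This function is smooth near $(X,Y,\varepsilon)=(1,1,0)$. At $\varepsilon=0$ it is given by (4) with $r=1$ and one vector $m_i$ per group, and it vanishes at $(1,1)$. Keeping $T_1$ and one entry of $T_3$ gives
$$\pi E_0\ge\frac M2(X-1)^2+\frac43\Big(a^3+(M-1)b^3-\frac18\Big)^2.$$
For $M\ge2$ the last bracket has nonzero $Y$-derivative at $(1,1)$. The Hessian of $E_0$ is therefore positive definite there.

By the implicit function theorem, $E_\varepsilon$ has a unique critical point near $(1,1)$, at distance $O(\varepsilon)$. For $L\ge L_0(M)$ the limit point is thus unique, and it depends only on $K$ and $M$. Its error is
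$$\varepsilon\,\partial_\varepsilon E_\varepsilon(1,1)\big|_{\varepsilon=0}+O(\varepsilon^2)=\frac M{\pi L}\Big(\frac\pi3-\frac1{\sqrt3}\Big)+O(L^{-2}),$$
which is (3). The limiting cosines are $\sqrt2a$ and $\sqrt2b$. ∎

### 3.6 The critical learning rate

*Proof of Theorem 4.* As $L\to\infty$ we have $(1-r)\kappa\to M$, so $\eta_*\to\eta_c$. The first claim follows from Theorem 3.

Let $\eta<\eta_c$. Consider any sequence of block states with $L\to\infty$, $Z\to\infty$ and $\epsilon_g\to0$. Pass to a subsequence along which $(a,b,c,c')$ converges. The overlaps of the group means of the $u_i$ then converge to those of $M$ vectors $\bar u_n$. The limit of $\epsilon_g$ is given by (4) for these vectors, with $r=1$. Therefore
$$\sum_n\bar u_n^{\otimes3}=\sum_n(u_n^*)^{\otimes3}.$$
The contractions of the right side span the teacher space, so the $\bar u_n$ form a basis of it. Contracting with the dual basis shows that each $\bar u_n\bar u_n^{\mathsf T}$ is diagonal. Hence the $\bar u_n$ are the $u_n^*$, up to order.

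In particular $c\to\frac12$, $c'\to0$, and $\ell$ is bounded. Expand $\langle(D-rg_i)^2\rangle_i$ using (11). Each group has total weight tending to one, and has the same limiting overlaps as one teacher node. The diagonal student terms have total weight at most $r^2K\to0$. The student and teacher contributions therefore cancel in the limit. By (9), $V\le\sigma^2+v_0+M+o(1)$, and (8) gives
$$\beta/\theta\le2\eta/\eta_c-2+o(1).$$

The sequence was arbitrary. Hence there are $\epsilon_0,Z_1,L_1>0$ such that $\beta\le-(1-\eta/\eta_c)\theta$ whenever $\epsilon_g\le\epsilon_0$, $Z\ge Z_1$ and $L\ge L_1$. A trajectory with $\limsup\epsilon_g<\epsilon_0$ must then eventually stay in $Z\le Z_1$. Theorem 1(b), applied from that time with $s=3/4$, gives $\limsup\epsilon_g\ge s^2/(600Z_1)$. We take $\epsilon_1=\min\{\epsilon_0,s^2/(600Z_1)\}$. ∎

## 4 Conclusions

At fixed $M$, the best long-time error of Eq. (1) under persistent dropout is of order $1/K$. It is reached at a constant learning rate, through saturation of the nodes. For $K=M$, the same mechanism produces specialization at every dropout rate.

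The results have three limitations. First, the high-dimensional limit is taken before the long-time limit. Second, the lower bound concerns time averages under the standard rescaling. It does not exclude a smaller error at an isolated stopping time, or with a separately tuned test rescaling. Third, Theorems 2–4 assume block symmetry. For $M=1$ this includes the usual initializations, but we have not proved stability against perturbations that break the symmetry.

Two questions remain open. One is the exact learning rate needed to reach saturation from zero weights. The other is whether widening alone can drive the error to zero at a fixed $r<1$.

## Appendix A: The constant in the lower bound

We prove Theorem 1(c). As in Eq. (6), the use of tensor norms follows the idea of Welch's bound [14].

We may assume that $K\bar\epsilon$ is bounded. Then $\bar\Omega\to0$ by (5). By Markov's inequality, $\Omega=o(1)$ outside a vanishing fraction of the weighted time. It therefore suffices to prove $\liminf K\epsilon_g\ge c_MM^2$ for any sequence of states with $rK\le M$, $\Omega\to0$ and $\epsilon_g=O(1/K)$.

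**Location of the nodes.** By (4), any weak limit $\nu$ of $r\sum_i\delta_{m_i}$ has the same odd moments as $\nu^*=\sum_n\delta_{u_n^*}$. The two measures thus have the same odd part, which implies $\nu\ge\nu^*$. Since $\nu$ has mass at most $M$, we get $\nu=\nu^*$ and $rK\to M$.

Together with $\Omega\to0$, this provides $\delta\to0$ such that all but $o(K)$ nodes satisfy
$$|m_i-u_n^*|\le\delta\ \text{ for some }n,\qquad\big||p_i|^2-\tfrac12\big|\le\delta.$$
Call these nodes *good*, and write $i\sim l$ when two good nodes share the same $n$.

**Removing the other nodes.** Let $\Pi$ project onto the span of the vectors $p_i$ of the remaining nodes. It has rank $o(K)$. The matrix $B=r\sum_{i,n}m_{in}p_ip_i^{\mathsf T}$ is a block of a contraction of $T_3$, so its Frobenius norm is $O(K^{-1/2})$. Hence $\operatorname{tr}(\Pi B)\to0$, which gives $r\sum_i|\Pi p_i|^2\to0$.

Put $\tilde p_i=(1-\delta)(I-\Pi)p_i$. This vector vanishes unless $i$ is good. Its squared norm is at most $\frac12$, and is $\frac12-o(1)$ for all but $o(K)$ nodes.

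**The diagonal terms.** In (4), keep only the tensor entries with at least two indices outside the teacher space. Replacing $p_i$ by $\tilde p_i$ does not increase their total squared norm. With $z_{il}=\tilde p_i\cdot\tilde p_l$, summing the series gives
$$\pi\epsilon_g\ge r^2\sum_{i,l\text{ good}}\Psi(m_i\cdot m_l,z_{il}),\qquad\Psi(y,z)=\arcsin(y+z)-\arcsin y-h(y)z.$$
The function $\Psi/z^2$ is uniformly continuous on $\{|y|\le\frac34,\ |z|\le\frac12,\ |y+z|\le1\}$. We can therefore replace $m_i\cdot m_l$ by $\frac12$ if $i\sim l$, and by $0$ otherwise, at a cost $o(1)z_{il}^2$ per term. Moreover,
$$\sum_{i,l}z_{il}^2=\Big\|\sum_i\tilde p_i\tilde p_i^{\mathsf T}\Big\|^2\le M\sum_{i\sim l}z_{il}^2.$$

If $M=1$, set $J(z)=\Psi(\frac12,z)$. If $M\ge2$, set $J(z)=\Psi(\frac12,z)-\Psi(0,z)$ and discard $\sum_{i,l}\Psi(0,z_{il})$. This sum is nonnegative, because $\Psi(0,\cdot)$ has nonnegative Taylor coefficients.

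In both cases $J(z)\ge\text{const}\cdot z^2$ on $[-\frac12,\frac12]$, with a positive constant. For $z\ge0$ this follows from the Taylor series. For $z\le0$ it follows from the strict convexity of $\arcsin$ on $[0,1]$, from $\arcsin''(\frac12)>0$, and from $\Psi(0,z)\le0$. Consequently,
$$\pi\epsilon_g\ge(1-o(1))\,r^2\sum_{i\sim l}J(z_{il})\ge(1-o(1))\,r^2K\,J(\tfrac12).$$
Since $rK\to M$ and $J(\frac12)=\pi c_M$, the claim follows. ∎

## Appendix B: Solutions of the limiting equations

We show that states solving (16)–(17) with $X,Y>0$ approach $(1,1)$ as $L\to\infty$. We use the identity
$$h(u)-h(v)=(u^2-v^2)\Phi(u,v),\qquad\Phi(u,v)=\frac{h(u)^2h(v)^2}{h(u)+h(v)}.$$
Since $a-b=Y/2$, Eq. (17) is equivalent to
$$rL\,[h(c)-h(c')]=\tfrac12(a+b)\Phi(a,b).\tag{18}$$
The right side is positive and bounded, because $|b|<a\le1/\sqrt2$. In particular $|c'|<|c|$, and (16) gives $1\le Xh(c)\le2M$. Recall also that $c\ge-\frac12$.

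**Compactness.** Suppose that $c\to1$ along a sequence with $L\to\infty$. Then $X\to0$, which is impossible for $M=1$. For $M\ge2$, we get $Y^2\to2M/(M-1)$. Using $1-c\le X^2$, we find that eventually
$$c-c'\ge\frac12,\qquad c+c'\ge\frac{X^2}M-\frac{1-c}L\ge\frac{X^2}{2M}.$$
By (18), $h(c)-h(c')$ is bounded, so $\Phi(c,c')\sim h(c)^3/2$. But then $h(c)-h(c')\ge\text{const}\cdot X^2h(c)^3\to\infty$, a contradiction.

Every accumulation point therefore has $X>0$ and solves (16) and (18) with $rL=1$ and $c=(X^2+(M-1)Y^2)/(2M)<1$. For $M=1$, this reads $Xh(X^2/2)=h(X/2)$. Comparing the two sides for $X>1$ and for $X<1$ gives $X=1$. For $M\ge2$, Eq. (18) becomes
$$Y^2\,[2X^2+(M-2)Y^2]\,\Phi(c,c')=[2X+(M-2)Y]\,\Phi(a,b),\tag{19}$$
and so $Y>0$.

**Uniqueness.** Put $\chi=h(c)/h(a)$ and $\chi'=h(c')/h(b)$. Equation (16) says that $1/X$ is a weighted mean of $\chi$ and $\chi'$. We also have
$$c'=(X+Y)b,\qquad2M(c-a)=X(X-1)+(M-1)Y(Y-1).$$

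Suppose first that $c\ge a$. Then $\max(X,Y)\ge1$, so $\chi,\chi'\ge1$. Hence $X\le1$, and therefore $Y\ge1$. The definition of $\Phi$ gives
$$\Phi(c,c')/\Phi(a,b)\ge\max(\chi,\chi')\ge1/X.$$
Inserting this in (19), we get
$$2X(Y^2-1)+(M-2)(Y^4/X-Y)\le0.$$
Both terms are nonnegative, so $Y=1$. Then $c\ge a$ forces $X=1$.

Suppose instead that $c<a$, so $\chi<1$. If $X+Y\le1$, then $\chi'\le1$ and thus $X>1$, which is absurd. So $X+Y>1$ and $\chi'\ge1$, and (17) gives $Y>1$. Now $c<a$ implies $X<1$ and
$$Y^2-1\le2Y(Y-1)<2X(1-X)\le1-X^2.$$
It follows that $c'^2\le|c'|<1-X^2$, so $\chi'\le h(c')<1/X$. Since also $\chi<1/X$, the number $1/X$ cannot be their weighted mean.

The only accumulation point is therefore $(1,1)$. ∎
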